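# Optimal Information Combining with Quantum Side Information: Quasi-Free Channels and Noisy Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mrs. Gerber's lemma gives the smallest conditional entropy of a sum of two independent bits. Hirche and Reeb conjectured its optimal form for quantum side information, and Hirche, Guan and Tomamichel extended the conjecture to Rényi entropies. We prove the von Neumann conjecture when one channel is arbitrary and the other is a direct sum of quasi-free channels. This class contains all symmetric qubit channels and fermionic Gaussian channels with any number of modes. For two arbitrary channels whose entropies add up to at most $\log 2$, we prove that the classical bound holds, and is optimal, once the sum is flipped independently with probability $p\in[(2-\sqrt2)/4,1/2]$. The main tool is a chain rule that rotates two copies of a bit as if they were Majorana modes. We also prove the Rényi conjecture for $0<\alpha<1$ and two symmetric qubit channels. The conjecture for two arbitrary channels without added noise remains open.

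## I. Introduction

Let $(X_1,B_1)$ and $(X_2,B_2)$ be independent bits with side information. How small can $H(X_1+X_2|B_1B_2)$ be, given $H_i=H(X_i|B_i)$? This quantity governs a check node in belief propagation and one step of polarization. For classical side information, one conditions on the observed values and applies convexity. Quantum side information has no values to condition on, and the classical bound is false there [3].

We replace conditioning by a reduction to free fermions. From two copies of a channel we construct two new channels with the same total entropy. Repeating the construction leads to a limit described by one scalar function, which we call a profile. The problem becomes an inequality between integrals of profiles, and we solve that inequality exactly.

This gives two optimal bounds. Theorem V.1 proves the conjecture of Hirche and Reeb when one of the channels is a direct sum of quasi-free channels. Theorem V.3 restricts neither channel, but requires $H_1+H_2\le\log2$ and some independent noise on the sum. Technical proofs are collected in the appendix.

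**Previous results:** Logarithms are natural and all systems are finite dimensional. Let $h$ be the binary entropy, $h^{-1}$ its inverse with values in $[0,\frac12]$, and $p*q=p(1-q)+q(1-p)$. Put $f(H_1,H_2)=h(h^{-1}(H_1)*h^{-1}(H_2))$.

**Theorem I.1** (Mrs. Gerber's lemma [2]). *For classical side information, $H(X_1+X_2|B_1B_2)\ge f(H_1,H_2)$.*

**Conjecture I.2** (BSC-PSC bound [3, Conjecture VII.1]). *For quantum side information, $H(X_1+X_2|B_1B_2)\ge F(H_1,H_2)$, where*

$$
F(H_1,H_2)=\begin{cases}f(H_1,H_2),&H_1+H_2\le\log2,\\ H_1+H_2-\log2+f(\log2-H_1,\log2-H_2),&H_1+H_2\ge\log2.\end{cases}
$$

Binary symmetric channels (BSCs) attain the first branch, and pure state channels (PSCs) attain the second. Hirche and Reeb proved a weaker bound for all channels. Hirche, Guan and Tomamichel [1, Conjecture V.5] formulated the Rényi version and solved order two.

Two special cases do not need our method. If one channel is classical, Frenkel's formula [5], or Heinävaara's measure [6], reduces the problem to Theorem I.1. Channel duality [4] then handles the case where one channel is a PSC. Neither argument covers mixed noncommuting qubit outputs, such as the messages of quantum belief propagation in [7]. The bosonic conditional entropy power inequality [8] and the depolarizing-channel lemma of [9] concern different combining operations.

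Several ideas below are borrowed. Rotating two copies to identify Gaussian optimizers goes back to Lieb [10] and, for auxiliary variables, to Geng and Nair [11]. The martingale is modelled on Arıkan's [12]. At zero noise, the entropy inequality in Lemma III.2 is the fibring inequality used in [13]. For fermionic central limits and their use in extremality proofs, see [14], [15].

## II. Channels and their profiles

We write bits as signs. A *channel* is a pair $W=(A,D)$, where $A$ is a density matrix and $-A\le D\le A$. It stands for the state

$$\rho_{XB}=\sum_{x=\pm1}|x\rangle\langle x|\otimes\tfrac12(A+xD).$$

The prior on $X$ is arbitrary. We restrict to the support of $A$ and set $H(W)=H(X|B)$ and $I(W)=\log2-H(W)$. A direct sum $\bigoplus_jq_jW_j$ chooses $W_j$ with probability $q_j$ and adds $j$ to the side information.

For $V=(A',D')$, the sum of the two bits is described by $W\boxplus V=(A\otimes A',D\otimes D')$. Flipping a bit with probability $(1-s)/2$ gives $W_s=(A,sD)$. We abbreviate

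$$I_s(W,V)=I((W\boxplus V)_s),\qquad 0\le s\le1.$$

For $u\in(-1,1)$, let $t=(1+u)/2$ and $\bar t=1-t$. With the Hilbert–Schmidt inner product, define

$$\mathcal M_u(Y)=tAY+\bar tYA,\qquad |Y|_u^2=\langle Y,\mathcal M_u^{-1}Y\rangle .$$

These are Petz's monotone metrics [16]: $|Y|_u$ does not increase when a quantum channel is applied to both $A$ and $Y$. This follows from the operator Schwarz inequality and the formula $|Y|_u^2=\max_Z\{2\operatorname{Re}\langle Y,Z\rangle-\langle Z,\mathcal M_uZ\rangle\}$.

The *profile* of $W$ is the even function $N_W(u)=|D|_u^2$. For $N:[0,1)\to[0,1]$ define

$$N^\perp=\frac{1-N}{1-u^2N},\qquad \mathcal J[N]=-\int_0^1\log(1-u^2N)\,dm,\qquad dm=\frac{du}{2u^2}.$$

For constants, a power series expansion gives

$$\mathcal J[d^2]=\log2-h\!\left(\tfrac{1-d}2\right).\tag{II.1}$$

Direct calculation gives $N^{\perp\perp}=N$ and $(1-u^2N)(1-u^2N^\perp)=1-u^2$, as well as

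$$\mathcal J[N^\perp]=\log2-\mathcal J[N],\qquad \mathcal J[N^\perp M^\perp]=\log2+\mathcal J[NM]-\mathcal J[N]-\mathcal J[M].\tag{II.2}$$

We call $N$ *admissible* if both $N$ and $N^\perp$ are nondecreasing. The *logarithmic average* $\bar N$ of a random function $N$ is defined by $\log(1-u^2\bar N)=\mathbb E\log(1-u^2N)$. Thus $\mathcal J[\bar N]=\mathbb E\mathcal J[N]$.

**Lemma II.1.** *Every profile is admissible. Logarithmic averages of admissible functions are admissible. For every fixed $M:[0,1)\to[0,1]$, we have $\mathbb E\mathcal J[NM]\le\mathcal J[\bar NM]$.*

The following channels will turn out to be described exactly by their profiles.

**Definition II.2.** A channel is *quasi-free* if $C=A^{-1/2}DA^{-1/2}$ lies in a complex linear space of operators that is invariant under $\xi\mapsto A^{1/2}\xi A^{-1/2}$ and in which every $\xi^2$ is a multiple of the identity.

There are three basic examples.

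1. One-dimensional channels are quasi-free. Every classical channel is a direct sum of these.
2. A qubit channel with $\det(A+D)=\det(A-D)$ is quasi-free, since $C$ is then traceless and we can take all traceless matrices. This covers two pure states with any prior. It also covers all *symmetric qubit channels*, meaning a uniform prior and two outputs with equal spectra.
3. Let $A\propto e^{-Q}$ with $Q$ quadratic in Majorana operators, and let $C$ be linear in them. The span of the Majorana operators shows that this *fermionic Gaussian channel* is quasi-free.

To measure the distance from this class, put

$$\ell_u=\mathcal M_u^{-1}D,\qquad \mathcal E_u=tD\ell_u-\bar t\ell_uD-uN_W(u)A,\qquad \epsilon(W)=\sup_u|\mathcal E_u|_u^2.$$

**Lemma II.3.** *Every channel satisfies $\operatorname{Tr}\mathcal E_u=0$ and $\epsilon(W)\le1$. Quasi-free channels satisfy $\epsilon(W)=0$.*

**Lemma II.4** (Limit formula). *Let $W_k,V_k$ be channels of arbitrary dimensions with $\epsilon(W_k)\to0$ and $\epsilon(V_k)\to0$. Then, for every $s\in[0,1]$,*

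$$I_s(W_k,V_k)-\mathcal J[s^2N_{W_k}N_{V_k}]\to0,\qquad I(W_k)-\mathcal J[N_{W_k}]\to0.$$

In particular, the quantity

$$\Delta(W)=I(W)-\mathcal J[N_W]$$

vanishes for quasi-free channels.

## III. A chain rule from two copies

Take two copies $(A_1,D_1)$ and $(A_2,D_2)$ of $W$, and two extra qubits with Pauli matrices $\tau_j$ and $\mu_j$. Call the joint system $\hat B$. Juxtaposed operators on different systems denote tensor products. Set

$$E_\pm=\tfrac1{\sqrt2}(D_1A_2\tau_1\pm A_1D_2\tau_2),$$

$$\omega_{xy}=\tfrac1{16}\big(A_1A_2+xE_+\mu_1+yE_-\mu_2+xy\,D_1D_2\tau_3\mu_3\big).\tag{III.1}$$

The operators $\omega_{xy}$ define a state of two bits $X,Y$ and $\hat B$. Informally, the original bits have been made to anticommute and then rotated by $45^\circ$. Let $W^0$ describe $X$ given $\hat B$, and let $W^1$ describe $Y$ given $X\hat B$.

**Lemma III.1** (Chain rule). *The operators (III.1) are positive semidefinite with total trace one, and*

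$$I(W^0)+I(W^1)=2I(W).$$

*Moreover, $W^0$ is obtained from $W^1$ by processing the side information, and*

$$N_W=N_{W^0}\le N_{W^1},\qquad \epsilon(W^0)=\tfrac12\epsilon(W).$$

The construction is compatible with the addition of bits.

**Lemma III.2** (Combining inequality). *For all channels $W,V$ and all $s\in[0,1]$,*

$$I_s(W,V)\le\left(1-\tfrac{s^2}2\right)I_s(W^0,V^0)+\tfrac{s^2}2\,I_s(W^1,V^1).$$

At $s=1$, this lets us choose a random branch, the same one for both channels. For $s^2\le\frac12$, data processing gives

$$I_s(W,V)\le\frac14\sum_{i,j\in\{0,1\}}I_s(W^i,V^j),\tag{III.2}$$

so the branches can be chosen independently. Iterating yields the reduction to profiles.

**Proposition III.3.** *Every channel $W$ has an admissible function $\bar N_W\ge N_W$ with $\mathcal J[\bar N_W]=I(W)$. In particular, $\Delta(W)\ge0$. These functions can be chosen so that, for all $W,V$,*

$$I_1(W,V)\le\mathcal J[\bar N_W\bar N_V]+\Delta(V),\tag{III.3}$$

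$$I_s(W,V)\le\mathcal J[s^2\bar N_W\bar N_V]\qquad(s^2\le\tfrac12).\tag{III.4}$$

## IV. Information combining bounds for profiles

A BSC has a constant profile, while for a PSC the function $N^\perp$ is constant. They are therefore the two extreme cases of admissibility. The next result shows that one of these extremes is always optimal for the remaining scalar problem.

**Proposition IV.1** (Mrs. Gerber's lemma for profiles). *Let $N,M$ be admissible. Choose constants $a,b\in[0,1]$ with $\mathcal J[a]=\mathcal J[N]$ and $\mathcal J[b]=\mathcal J[M]$. If $\mathcal J[a]+\mathcal J[b]\ge\log2$, then*

$$\mathcal J[s^2NM]\le\mathcal J[s^2ab]\qquad(0\le s\le1).\tag{IV.1}$$

*This also holds with $m$ replaced by any positive measure on $(0,1)$ for which $\mathcal J[1]=\log2$.*

If $\mathcal J[N]+\mathcal J[M]\le\log2$, the proposition applies to $N^\perp,M^\perp$ instead. By (II.1) and (II.2), the two cases together give

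$$\log2-\mathcal J[NM]\ge F\big(\log2-\mathcal J[N],\,\log2-\mathcal J[M]\big)\tag{IV.2}$$

for all admissible $N,M$.

## V. Information combining with quantum side information

### A. One arbitrary channel

**Theorem V.1** (BSC-PSC bound). *Let $W_1$ be any channel and let $W_2$ be a direct sum of quasi-free channels. Then*

$$H(X_1+X_2|B_1B_2)\ge F(H_1,H_2).$$

*The bound is attained for every $(H_1,H_2)$. More generally, for any $W_1$ and any direct sum $W_2=\bigoplus_jq_jV_j$,*

$$H(X_1+X_2|B_1B_2)\ge F(H_1,H_2)-\sum_jq_j\Delta(V_j).$$

The theorem applies, for example, whenever $W_2$ is a symmetric qubit channel. It also applies whenever the two outputs of $W_2$ are normalized projectors of any rank, with any prior, because Jordan's lemma decomposes such a channel into Examples 1 and 2.

The block form of Mrs. Gerber's lemma follows.

**Corollary V.2.** *Let $X^n$ be any string of bits with quantum side information $B$. Let $(X_i',B_i')$ be independent copies of a direct sum $V$ of quasi-free channels, independent of $(X^n,B)$. Then*

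$$\tfrac1nH(X^n+X'^n|BB'^n)\ge F\big(\tfrac1nH(X^n|B),H(V)\big).$$

### B. Two arbitrary channels

**Theorem V.3** (Noisy sums). *Let $W_1,W_2$ be any channels with $H_1+H_2\le\log2$. Let $Z$ be an independent bit that flips the sum with probability $p$, where $\frac{2-\sqrt2}4\le p\le\frac12$. Then*

$$H(X_1+X_2+Z|B_1B_2)\ge h\big(p*h^{-1}(H_1)*h^{-1}(H_2)\big).$$

*Equality holds for binary symmetric channels.*

In this range, quantum side information of any dimension gives no advantage over classical side information with the same conditional entropies. The same statement at $p=0$ would be the first branch of Conjecture I.2.

### C. Rényi orders below one

Let $F_\alpha$ be defined like $F$, with the binary Rényi entropy $h_\alpha$ in place of $h$. As in [1], put

$$\widetilde H^\downarrow_\alpha(X|B)=\frac1{1-\alpha}\log\operatorname{Tr}\left(\rho_B^{\frac{1-\alpha}{2\alpha}}\rho_{XB}\,\rho_B^{\frac{1-\alpha}{2\alpha}}\right)^\alpha .$$

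The freedom to change $m$ in Proposition IV.1 gives the following case of [1, Conjecture V.5].

**Proposition V.4.** *For $0<\alpha<1$ and two symmetric qubit channels,*

$$\widetilde H^\downarrow_\alpha(X_1+X_2|B_1B_2)\ge F_\alpha\big(\widetilde H^\downarrow_\alpha(X_1|B_1),\widetilde H^\downarrow_\alpha(X_2|B_2)\big).$$

## VI. Conclusions

Binary symmetric and pure state channels are the two extreme cases of one monotonicity condition on profiles. This explains both branches of the conjectured bound and the threshold between them.

We have not proved Conjecture I.2 for two arbitrary channels. Our argument reduces it to one inequality. If (III.2) holds at $s=1$, then so does (III.4), and (IV.2) gives the full conjecture.

## Appendix: Proofs

Throughout, $v=u^2$.

### A. Noise and data processing

Frenkel's formula [5] states that for $\rho,\sigma\ge0$ with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,

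$$\operatorname{Tr}\rho(\log\rho-\log\sigma)=\operatorname{Tr}(\rho-\sigma)+\int_{\mathbb R}\frac{\operatorname{Tr}((1-y)\rho+y\sigma)_-}{|y|(1-y)^2}\,dy .$$

Average it over $(\rho,\sigma)=(A\pm sD,A)$ and substitute $c=1/(s|1-y|)$. For $s>0$ this gives

$$I(W_s)=\int_0^1\frac{s^2E_W(c)}{1-s^2c^2}\,dc,\qquad E_W(c)=\sum_\pm\operatorname{Tr}(\pm D-cA)_+ .$$

Processing the side information cannot increase $E_W$. Every channel arises by processing a perfect copy of its bit, so $E_W(c)\le1-c$. Consequently, if $U$ is obtained from $U'$ by processing, then

$$I(U'_s)-I(U_s)\le s^2\big(I(U')-I(U)\big),\tag{A.1}$$

and every channel satisfies

$$0\le I(W)-I(W_s)\le\log2-\mathcal J[s^2].\tag{A.2}$$

Inequality (A.1) is the familiar less-noisy comparison of erasure and symmetric channels, here with quantum conditioning.

### B. Proof of Lemma II.1

A perfect copy of the bit has profile $1$, so $N_W\le1$. Let $a_i$ be the eigenvalues of $A$ and put $\lambda_{ij}=(a_i-a_j)/(a_i+a_j)$. Symmetrizing in $i,j$ gives

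$$N_W=\sum_{i,j}\frac{2|D_{ij}|^2}{a_i+a_j}\frac1{1-v\lambda_{ij}^2}=\sum_{i,j}\pi_{ij}\,n_{\lambda_{ij}},\qquad n_\lambda=\frac{1-\lambda^2}{1-v\lambda^2},$$

with $\pi_{ij}\ge0$. Letting $v\to1$ shows that $\sum\pi_{ij}\le1$.

Each $n_\lambda$ satisfies $(1-v)\partial_vn_\lambda=n_\lambda(1-n_\lambda)$. By concavity, $N=N_W$ therefore satisfies $0\le(1-v)\partial_vN\le N(1-N)$. Hence $N$ is nondecreasing, and

$$\partial_vN^\perp=\frac{N(1-N)-(1-v)\partial_vN}{(1-vN)^2}\ge0.$$

For $\theta\in[0,1]$ and a positive random variable $R$, Jensen's inequality gives

$$\mathbb E\log(1-\theta+\theta R)\ge\log(1-\theta+\theta e^{\mathbb E\log R}).\tag{A.3}$$

Taking $\theta=M$ and $R=1-vN$ proves the bound on $\mathbb E\mathcal J[NM]$.

Now regard $N$ as a function of $v$. It is nondecreasing exactly when, for all $v_1<v_2$ and $\theta=v_1/v_2$,

$$1-v_1N(v_1)\ge1-\theta+\theta\big(1-v_2N(v_2)\big).$$

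By (A.3), this property passes to $\bar N$. The same argument applies to $(\bar N)^\perp$, which is the logarithmic average of $N^\perp$. ∎

### C. Proof of Lemma II.3

The map $\mathcal D_u(Y)=tDY-\bar tYD$ is self-adjoint and satisfies $-\mathcal M_u\le\mathcal D_u\le\mathcal M_u$. Hence

$$|\mathcal D_u\ell_u|_u^2\le\langle\ell_u,\mathcal M_u\ell_u\rangle=N_W(u)\le1.$$

We have $\mathcal M_u^{-1}A=1$ and $\operatorname{Tr}\mathcal D_u\ell_u=uN_W(u)$. Thus $\mathcal E_u$ is the component of $\mathcal D_u\ell_u$ orthogonal to the unit vector $A$. It is traceless and has norm at most one.

Suppose $W$ is quasi-free. Put $\Lambda(\xi)=A^{1/2}\xi A^{-1/2}$ and $\xi_\pm=\Lambda^{\pm1}(\ell_u)$. Then $C=t\xi_++\bar t\xi_-$, so $\ell_u=(t\Lambda+\bar t\Lambda^{-1})^{-1}C$. It follows that $\xi_\pm$ lie in the space of Definition II.2. Therefore

$$A^{-1/2}(\mathcal D_u\ell_u)A^{-1/2}=tC\xi_+-\bar t\xi_-C=t^2\xi_+^2-\bar t^2\xi_-^2$$

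is a multiple of the identity, and $\mathcal E_u=0$. ∎

### D. Proof of Lemma II.4

Replacing $(A,D)$ by $(A\otimes\frac12 1,D\otimes\frac12\sigma_3)$ changes none of the quantities in the statement. We may thus assume $\operatorname{Tr}D=\operatorname{Tr}D'=0$. We suppress the index $k$.

Fix $r\in(0,1)$ and absorb it into $D'$. This does not increase $\epsilon(V)$. Write $N=N_W$ and $N'=r^2N_V$ for the resulting profiles, and set

$$\rho_\pm=A\otimes A'\pm D\otimes D',\qquad P=A\otimes D',\qquad Q=D\otimes A'.$$

Let $L$ be left multiplication by $\rho_+$, let $R$ be right multiplication by $\rho_-$, and put $\mathcal K_u=tL+\bar tR$. With $\mathcal M_u$ now built from $A\otimes A'$,

$$(1-r)\mathcal M_u\le\mathcal K_u\le2\mathcal M_u.\tag{A.4}$$

*An integral for the derivative.* Since $\ell_0$ is Hermitian and $\frac12(A\ell_0+\ell_0A)=D$,

$$
\begin{aligned}
2r\,\partial_rI_r(W,V)&=\operatorname{Tr}(D\otimes D')(\log\rho_+-\log\rho_-)\\
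&=\operatorname{Re}\langle\ell_0\otimes1,(\log L-\log R)P\rangle=\int_{-1}^1g(u)\,du,
\end{aligned}
$$

where $g(u)=\frac12\operatorname{Re}\langle\ell_0\otimes1,(L-R)\mathcal K_u^{-1}P\rangle$.

The commuting maps $L,R$ satisfy $(L-R)^2\mathcal K_u^{-1}\le4\mathcal K_0/(1-|u|)$. Also $|P|_u,|Q|_u\le1$. Cauchy–Schwarz and (A.4) give

$$|g(u)|\le\sqrt{\frac2{(1-r)(1-|u|)}}.\tag{A.5}$$

*The limit of the integrand.* Put $e_u=\mathcal E_u\otimes D'$ and $e_u'=D\otimes\mathcal E_u'$. Direct multiplication gives

$$\mathcal K_u(\ell_u\otimes1)=Q+uNP+e_u,\qquad \mathcal K_u(1\otimes\ell_u')=P+uN'Q+e_u'.\tag{A.6}$$

The channel that prepares $A'\pm D'$ from a bit maps $(A\otimes\frac12 1,\ \mathcal E_u\otimes\frac12\sigma_3)$ to $(A\otimes A',e_u)$. Hence $|e_u|_u^2\le\epsilon(W)$, and likewise $|e_u'|_u^2\le\epsilon(V)$. Since $\mathcal M_u\ge(1-|u|)\mathcal M_0$, we also have $|e_0|_u^2\le\epsilon(W)/(1-|u|)$. By (A.4), all three error terms tend to zero in the norm defined by $\mathcal K_u^{-1}$, while $P$ and $Q$ stay bounded.

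Eliminating $Q$ in (A.6) yields

$$(1-u^2NN')P=\mathcal K_u(1\otimes\ell_u'-uN'\,\ell_u\otimes1)-e_u'+uN'e_u.$$

As $\langle Q,1\otimes\ell_u'\rangle=0$ and $\langle Q,\ell_u\otimes1\rangle=N$, we obtain

$$\langle Q,\mathcal K_u^{-1}P\rangle=-\frac{uNN'}{1-u^2NN'}+o(1).$$

For $u\ne0$, use $\frac12(L-R)=(\mathcal K_u-\mathcal K_0)/u$ and $\langle\ell_0\otimes1,P\rangle=0$ to get

$$g(u)=-\frac1u\operatorname{Re}\langle Q+e_0,\mathcal K_u^{-1}P\rangle=\frac{NN'}{1-u^2NN'}+o(1).$$

*Integration.* By (A.5), $N'\le r^2$ and dominated convergence,

$$\partial_rI_r(W,V)-\partial_r\mathcal J[r^2N_WN_V]\to0.$$

Both functions of $r$ are convex and nondecreasing, vanish at zero, and are at most $\log2$. Their derivatives are therefore bounded by $\log2/(1-r)$. Integration over $(0,s)$ proves the first claim for $s<1$.

The case $s=1$ follows from the uniform bound (A.2) and its scalar analogue $0\le\mathcal J[M]-\mathcal J[s^2M]\le\log2-\mathcal J[s^2]$. For the second claim, take $s=1$ and $V_k=(1,1)$. ∎

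### E. Proof of Lemma III.1

For fixed $x,y$, the operators

$$\Gamma_1=\tfrac1{\sqrt2}\tau_1(x\mu_1+y\mu_2),\qquad\Gamma_2=\tfrac1{\sqrt2}\tau_2(x\mu_1-y\mu_2)$$

are commuting Hermitian involutions with $\Gamma_1\Gamma_2=xy\,\tau_3\mu_3$. Each pair of signs occurs once as a joint eigenvalue. Since

$$16\,\omega_{xy}=A_1A_2+D_1A_2\Gamma_1+A_1D_2\Gamma_2+D_1D_2\Gamma_1\Gamma_2,$$

the operator $\omega_{xy}$ is unitarily equivalent to $\frac1{16}\bigoplus_{\pm,\pm}(A\pm D)\otimes(A\pm D)$. This proves positivity and normalization. The marginal on $\hat B$ is $A_1A_2/4$. Comparing spectra gives $H(XY|\hat B)=2H(W)$, which is the chain rule.

We have $W^0=(A_1A_2/4,\ E_+\mu_1/4)$. Discarding $X$ from $W^1$ gives $(A_1A_2/4,\ E_-\mu_2/4)$. Conjugation by $\tau_1(\mu_1+\mu_2)/\sqrt2$ turns this into $W^0$. In particular, $N_{W^0}\le N_{W^1}$.

Put $\Gamma=\tau_1\mu_1$ and $\Gamma'=\tau_2\mu_1$. These anticommute. For $W^0$, the operator $\ell_u$ becomes

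$$\ell_u^0=\tfrac1{\sqrt2}(\ell_u\otimes1\otimes\Gamma+1\otimes\ell_u\otimes\Gamma'),$$

so $N_{W^0}=N_W$. The terms proportional to $\Gamma\Gamma'$ in the corresponding operator $\mathcal E_u^0$ are a multiple of

$$D\otimes\mathcal M_u\ell_u-\mathcal M_u\ell_u\otimes D=0.$$

Thus $\mathcal E_u^0=\frac12(\mathcal E_u\otimes A+A\otimes\mathcal E_u)\otimes\frac14 1$. The two summands are orthogonal because $\operatorname{Tr}\mathcal E_u=0$. Hence $|\mathcal E_u^0|_u^2=\frac12|\mathcal E_u|_u^2$. ∎

### F. Proof of Lemma III.2

Take the states (III.1) for $W$ and $V$ independently, with primes marking the second. Let $Z_1=XX'$ and $Z_2=YY'$. Flip each independently with probability $(1-s)/2$ to obtain $\tilde Z_1,\tilde Z_2$. Put $K=\hat B\hat B'$.

*The rotation preserves the combined entropy.* We claim that

$$H(\tilde Z_1\tilde Z_2|K)=2H((W\boxplus V)_s).\tag{A.7}$$

Fix the values $z_1,z_2$ of the noisy bits. Diagonalize the commuting involutions $\zeta=z_1\mu_1\mu_1'$ and $\eta=z_2\mu_2\mu_2'$. Since $z_1z_2\mu_3\mu_3'=-\zeta\eta$, the unnormalized state of $K$ has the four blocks

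$$\tfrac1{64}\big(A_1A_2A_1'A_2'+s\zeta E_+E_+'+s\eta E_-E_-'-s^2\zeta\eta\,D_1D_2D_1'D_2'\tau_3\tau_3'\big).$$

For $\eta=\zeta$, use

$$E_+E_+'+E_-E_-'=D_1A_2D_1'A_2'\,\tau_1\tau_1'+A_1D_2A_1'D_2'\,\tau_2\tau_2'.$$

The involutions $\tau_1\tau_1'$ and $\tau_2\tau_2'$ commute and have product $-\tau_3\tau_3'$. The block is therefore unitarily equivalent to

$$\tfrac1{64}\bigoplus_{\pm,\pm}(A_1A_1'\pm sD_1D_1')\otimes(A_2A_2'\pm sD_2D_2').$$

For $\eta=-\zeta$, use

$$E_+E_+'-E_-E_-'=D_1A_2A_1'D_2'\,\tau_1\tau_2'+A_1D_2D_1'A_2'\,\tau_2\tau_1'.$$

Now the two commuting involutions have product $+\tau_3\tau_3'$. We obtain the same operator with the two copies of $V$ exchanged, so the spectrum is unchanged.

There are sixteen such blocks over all $z_1,z_2$, and the marginal on $K$ is $A_1A_2A_1'A_2'/16$. This proves (A.7).

*The inequality.* Each $\tilde Z_i$ given $K$ is equivalent to $(W^0\boxplus V^0)_s$. Hence (A.7) reads

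$$2I_s(W,V)=2I_s(W^0,V^0)+I(\tilde Z_1;\tilde Z_2|K).$$

Apply (A.1) to $Z_1$ with side information $\tilde Z_2K$ and $K$, and then use strong subadditivity:

$$
\begin{aligned}
I(\tilde Z_1;\tilde Z_2|K)&\le s^2I(Z_1;\tilde Z_2|K)\le s^2I(X,X';\tilde Z_2|K)\\
&=s^2\big(I_s(W^1,V^1)-I_s(W^0,V^0)\big).\qquad∎
\end{aligned}
$$

### G. Proof of Proposition III.3

Let $\beta_1,\beta_2,\ldots$ be independent uniform bits. Set $W^{(0)}=W$ and $W^{(n)}=(W^{(n-1)})^{\beta_n}$. By Lemma III.1, the profiles $N_{W^{(n)}}$ increase to a random admissible function $N\ge N_W$. Also, $I(W^{(n)})$ is a bounded martingale, so it converges almost surely and in mean.

Almost surely, the sequence $\beta$ contains runs of zeros of every length. After a run of $k$ zeros, Lemmas II.3 and III.1 give $\epsilon(W^{(n)})\le2^{-k}$. Along these times, Lemma II.4 identifies the martingale limit as $\mathcal J[N]$. Thus $I(W)=\mathbb E\mathcal J[N]$. Define $\bar N_W$ to be the logarithmic average of $N$. Lemma II.1 shows that it has the stated properties.

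Construct $V^{(n)}$ and its limit $M$ from the *same* bits. By Lemma III.2, $I_1(W^{(n)},V^{(n)})$ is a bounded submartingale. The same runs identify its limit, so

$$I_1(W,V)\le\mathbb E\mathcal J[NM].$$

Since $M\ge N_V$ and $N\le1$,

$$\frac{1-vNN_V}{1-vNM}\le\frac{1-vN_V}{1-vM}.$$

Together with Lemma II.1, this gives

$$\mathbb E\mathcal J[NM]\le\mathbb E\mathcal J[NN_V]+\Delta(V)\le\mathcal J[\bar N_W\bar N_V]+\Delta(V).$$

For $s^2\le\frac12$, construct $V^{(n)}$ from *independent* bits instead. By (III.2), $I_s(W^{(n)},V^{(n)})$ is a bounded submartingale. Simultaneous runs of zeros of every length occur almost surely, so $I_s(W,V)\le\mathbb E\mathcal J[s^2NM]$. Now $N$ and $M$ are independent, and two applications of Lemma II.1 give (III.4). ∎

### H. Proof of Proposition IV.1

We first treat $s=1$. The case $a=b=1$ is trivial, so assume $a+b<2$. Put

$$R_1=\frac{1-vN}{1-va},\quad R_2=\frac{1-vM}{1-vb},\quad G=\frac{1-v}{(1-va)(1-vb)},\quad w=\frac{1-vb}{1-vab}.$$

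The hypotheses say that

$$\int\log R_1\,dm=\int\log R_2\,dm=0,\qquad\int\log G\,dm\ge0.\tag{A.8}$$

The function $w$ is nonincreasing and takes values in $(0,1]$. Define

$$T_1=R_2+w(a-M^\perp)R_2(R_1-1)=R_2+w(a-N)(G-R_2).\tag{A.9}$$

The two expressions agree because $R_1-1=v(a-N)/(1-va)$ and $G/R_2-1=v(a-M^\perp)/(1-va)$. Define $T_2$ by exchanging $(N,a)$ and $(M,b)$.

With $n=N-a$ and $n'=M-b$, we have

$$T_1=1-\frac{vn'}{1-vb}+\frac{vn}{1-vab}\left(\frac{1-a}{1-va}-b-n'\right).$$

Comparing the coefficients of $1,n,n',nn'$ gives the identity

$$\frac{1-vNM}{1-vab}=\frac{(1-b)T_1+(1-a)T_2}{2-a-b}.$$

By concavity of the logarithm, it suffices to show that $T_i>0$ and $\int\log T_i\,dm\ge0$. By symmetry we only consider $T_1$.

Admissibility implies that $S=\{N<a\}$ and $S'=\{M^\perp<a\}$ are initial intervals of $(0,1)$. One of them therefore contains the other. Note that $S=\{R_1>1\}$ and $S'=\{G>R_2\}$.

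*Case $S\subseteq S'$.* The positive part of $w(a-M^\perp)$ is nonincreasing and at most one. Let $\theta\in[0,1]$ be its supremum outside $S$, with $\theta=0$ if that set is empty. Then $w(a-M^\perp)\ge\theta$ on $S$, and the reverse inequality holds outside $S$. The first expression in (A.9) gives

$$T_1\ge(1-\theta)R_2+\theta R_1R_2\ge R_2R_1^\theta .$$

*Case $S'\subseteq S$.* In the same way, let $\theta$ be the supremum of the positive part of $w(a-N)$ outside $S'$. The second expression in (A.9) gives

$$T_1\ge(1-\theta)R_2+\theta G\ge R_2^{1-\theta}G^\theta .$$

In both cases, (A.8) completes the proof for $s=1$.

For general $s$, choose the constant $c$ with $\mathcal J[c]=\mathcal J[NM]$. We have just shown that $c\le ab$. Put

$$R=\frac{1-vNM}{1-vc},\qquad\kappa=\frac{s^2(1-vc)}{1-vs^2c}\in[0,1].$$

Then

$$\frac{1-vs^2NM}{1-vs^2c}=1-\kappa+\kappa R\ge R^\kappa.$$

The function $\kappa$ is nonincreasing. Since $NM$ is nondecreasing, $\log R$ is nonnegative on an initial interval and nonpositive afterwards. Thus $\kappa\log R\ge\kappa_0\log R$ for some constant $\kappa_0$. As $\int\log R\,dm=0$, we conclude that $\mathcal J[s^2NM]\le\mathcal J[s^2c]\le\mathcal J[s^2ab]$. ∎

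### I. Proofs of the bounds in Section V

*Proof of Theorem V.1.* Let $M$ be the logarithmic average of the $\bar N_{V_j}$ with weights $q_j$. It is admissible, and $\mathcal J[M]=I(W_2)$. By (III.3) and Lemma II.1,

$$I_1(W_1,W_2)=\sum_jq_jI_1(W_1,V_j)\le\mathcal J[\bar N_{W_1}M]+\sum_jq_j\Delta(V_j).$$

Now apply (IV.2). For quasi-free $V_j$, the last sum vanishes by Lemmas II.3 and II.4. BSCs and PSCs are quasi-free and attain the two branches of $F$. ∎

*Proof of Corollary V.2.* Let $U_i$ describe $X_i$ given $X^{i-1}B$, and let $U=\bigoplus_i\frac1nU_i$. Then $H(U)=\frac1nH(X^n|B)$. Expand $H(X^n+X'^n|BB'^n)$ by the chain rule, and condition the $i$th term additionally on $X^{i-1}$ and $X'^{i-1}$. This gives the lower bound $\sum_iH(U_i\boxplus V)=nH(U\boxplus V)$. Apply Theorem V.1. ∎

*Proof of Theorem V.3.* For $s=1-2p$ we have $s^2\le\frac12$. Put $a=(1-2h^{-1}(H_1))^2$ and $b=(1-2h^{-1}(H_2))^2$. Then (III.4) and (IV.1) give $I_s(W_1,W_2)\le\mathcal J[s^2ab]$. By (II.1), this is the claim. ∎

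*Proof of Proposition V.4.* We first find the measure that replaces $m$. The function

$$\phi(\zeta)=\tfrac12\big((1+\sqrt\zeta)^\alpha+(1-\sqrt\zeta)^\alpha\big)$$

is analytic outside $[1,\infty)$. The arguments of its two terms differ by at most $\pi\alpha<\pi$. Hence it has no zeros, and $\log\phi(\zeta)=O(\log|\zeta|)$ at infinity. On the upper side of the cut, at $\zeta=u^{-2}$, its argument is $-\vartheta(u)$, where

$$\vartheta(u)=\arg\left(1+e^{i\pi\alpha}\left(\tfrac{1-u}{1+u}\right)^\alpha\right)$$

decreases to $\vartheta(1)=0$. Cauchy's formula for $\zeta^{-1}\log\phi(\zeta)$ and integration by parts give

$$\log\phi(\zeta)=\frac1\pi\int_0^1\log(1-u^2\zeta)\,|d\vartheta(u)|.$$

Let $\mathcal J_\alpha$ be defined by the positive measure $|d\vartheta|/(\pi(1-\alpha))$. Then $\mathcal J_\alpha[d^2]=\log2-h_\alpha(\frac{1-d}2)$. Consequently, (IV.2) holds for $\mathcal J_\alpha$ and $F_\alpha$.

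Next, apply the sandwiching map that underlies the chain rules of [1]. It replaces $(A,D)$ by

$$\big(A^{1/\alpha},\ A^{\frac{1-\alpha}{2\alpha}}DA^{\frac{1-\alpha}{2\alpha}}\big)\big/\operatorname{Tr}A^{1/\alpha}.$$

This map commutes with $\boxplus$ and preserves symmetric qubit channels. It turns $\widetilde H_\alpha^\downarrow(X|B)$ into the difference $H_\alpha(XB)-H_\alpha(B)$ of unconditional Rényi entropies.

Write the first transformed channel as $A=\frac12(1+z\sigma_3)$ and $D=\frac x2\sigma_1$, and use primes for the second. Their profiles are $N=x^2/(1-vz^2)$ and $N'=x'^2/(1-vz'^2)$. The first channel has entropy

$$\log2-\mathcal J_\alpha[x^2+z^2]+\mathcal J_\alpha[z^2]=\log2-\mathcal J_\alpha[N],$$

and similarly for the second.

Each operator $A\otimes A'\pm D\otimes D'$ splits into two $2\times2$ blocks. Their traces are $\frac12(1+zz')$ and $\frac12(1-zz')$, and their common determinant is $\frac1{16}\big((1-z^2)(1-z'^2)-x^2x'^2\big)$. Because the determinants agree, the spectrum is the distribution of two independent bits with biases $\lambda_1,\lambda_2$, where $\lambda_1\lambda_2=zz'$. We obtain

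$$(1-v\lambda_1^2)(1-v\lambda_2^2)=(1-vz^2)(1-vz'^2)(1-vNN'),$$

since both sides are quadratic polynomials in $v$ with the same leading coefficient and the same values at $0$ and $1$. The combined entropy is therefore $\log2-\mathcal J_\alpha[NN']$, and (IV.2) finishes the proof. ∎
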